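# A short convergence proof for a multi-iterate secant method

Claude

*Autonomous unpublished manuscript*

## Abstract

Bierlaire, Crittin and Thémans introduced a secant method that fits its linear model to a population of earlier iterates by regularized least squares. We give a short proof of their local q-linear convergence theorem. It consists of one induction and uses no auxiliary lemma. The function need only be differentiable at the solution, with a nonsingular Jacobian there.

As in the original analysis, the weights are bounded and the regularized normal matrix has a fixed positive lower bound on its eigenvalues. We also require each iterate to enter a bounded number of updates, which holds when the population consists of a fixed number of most recent iterates. An example shows that the theorem can fail if only the size of the population is bounded. Another shows that these assumptions do not imply superlinear convergence.

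## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$, and consider the system

$$F(x)=0. \tag{1}$$

Secant methods solve (1) using a matrix $B_k$, built from function values, in place of the Jacobian. The method of Bierlaire, Crittin and Thémans (2005), cited below as BCT, obtains this matrix from a least squares fit to several earlier iterates. Their main result (Theorem 7 of their report, whose numbering we use) states that the undamped method converges locally and q-linearly with any prescribed factor $r\in(0,1)$, and that $B_k$ and $B_k^{-1}$ remain bounded.

The proof in BCT is the only one we know. It derives a bounded deterioration inequality for the error in $B_k$ from a Lipschitz mean value estimate and three technical lemmas. It then adapts the convergence proof of Broyden, Dennis and Moré (1973), to which some steps are delegated.

We show that the deterioration inequality and its supporting lemmas can be dispensed with. Because the weights and the inverse of the normal matrix are bounded, the correction $B_{k+1}-B_k$ is itself of second order in the errors of the iterates involved. The corrections add up to so little that the method behaves like the chord method, in which $B_k=B_0$ throughout. A single estimate, taken from the definition of the derivative, controls both the steps and the corrections.

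Section 2 recalls the method and Section 3 proves the theorem. The smoothness assumptions there are weaker than in BCT. The assumption on the population makes explicit a point that BCT leave open: old iterates must be discarded. Section 4 shows that some such condition is necessary, and that the rate may be only linear.

## 2 Quasi-Newton methods

An undamped quasi-Newton method starts from $x_0$ and $B_0$, sets

$$x_{k+1}=x_k-B_k^{-1}F(x_k), \tag{2}$$

and then chooses $B_{k+1}$.

### 2.1 Secant methods

The update of Broyden (1965) makes the linear model interpolate $F$ at the last two iterates. Wolfe (1959) interpolates at $n+1$ points, which is unstable when the steps are nearly dependent. Gay and Schnabel (1978) restore stability by keeping only safely independent steps. Burdakov and Kamandi (2017) review and globalize methods of this kind, and Brezinski et al. (2020) prove local linear convergence of a stabilized Anderson acceleration through its multisecant form. These results concern updates other than the one studied here.

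Our argument has three sources. The pattern of keeping $B_k$ within $2\delta$ of the Jacobian by summing a geometric series is due to Broyden et al. (1973). The contraction of one step is the classical argument for the chord method, and it is well known that differentiability at the solution suffices for it (see Ortega and Rheinboldt, 1970). The second order size of the unregularized normal matrix already appears in Lemma 3 of BCT. Our contribution is to estimate the corrections directly, by the same inequality as the steps.

### 2.2 Population-based approach

Once $x_{k+1}$ is known, let $\mathcal P_k\subseteq\{0,\dots,k\}$ index the earlier iterates in the population. For $i\in\mathcal P_k$, choose a weight $\omega_i\ge0$ and put

$$s_i=x_{k+1}-x_i,\qquad y_i=F(x_{k+1})-F(x_i).$$

Let $S$ and $Y$ have these vectors as columns, let $\Omega=\operatorname{diag}(\omega_i)$, and let $\Gamma$ be a regularization matrix. All these quantities depend on $k$. With

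$$H_k=\Gamma\Gamma^T+S\Omega^2S^T,$$

the update of BCT is $B_{k+1}=B_k+(Y-B_kS)\Omega^2S^TH_k^{-1}$. Since $H_k$ is symmetric, this reads

$$B_{k+1}-B_k=\sum_{i\in\mathcal P_k}\omega_i^2\,(y_i-B_ks_i)\,(H_k^{-1}s_i)^T. \tag{3}$$

In the variant covered by their theorem, called the *numerical approach*, $\Gamma\Gamma^T$ is a modified Cholesky correction in the spirit of Schnabel and Eskow (1990). BCT specify that it keeps the eigenvalues of $H_k$ above a fixed threshold $\tau>0$.

## 3 Local convergence analysis

We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces. The latter is at most the Frobenius norm, so Theorem 1 implies the Frobenius norm version stated in BCT.

**Assumptions on the problem:**

- **(P1)** $F(x^*)=0$, and $F$ is differentiable at $x^*$, with Jacobian $J$.
- **(P2)** $J$ is nonsingular.

**Assumptions on the algorithm:**

- **(A1)** The iterates are given by (2).
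- **(A2)** The matrices are given by (3).
- **(A3)** There is $\tau>0$ such that every eigenvalue of every $H_k$ is at least $\tau$.
- **(A4)** There is $M_\omega>0$ such that all weights are at most $M_\omega$.
- **(A5)** There is $M\ge1$ such that no index belongs to more than $M$ of the sets $\mathcal P_k$.

BCT also require $F$ to be continuously differentiable near $x^*$, with a Jacobian that is Lipschitz continuous at $x^*$. We need neither condition. Nonsingularity of $J$ is among their standing assumptions and is used in their proof, although the statement of their Theorem 7 does not list it.

Assumption (A3) is the specification of the numerical approach, and the only property of it that BCT use. Section 6.1 shows that a fixed lower bound on the Cholesky pivots would serve equally well.

Assumption (A5) holds if the population consists of the $M$ most recent iterates, or of any selection among them. BCT bound the size of the population without saying which members leave it, but their estimate (38) needs the errors of all members to decay geometrically. Section 4.2 shows that a bound on the size alone is not enough.

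**Theorem 1** *Assume (P1)–(P2) and (A1)–(A5). For every $r\in(0,1)$ there are $\varepsilon,\delta>0$ such that, whenever*

$$\|x_0-x^*\|\le\varepsilon\quad\text{and}\quad\|B_0-J\|\le\delta,$$

*the iteration is well defined and*

$$\|x_{k+1}-x^*\|\le r\,\|x_k-x^*\|\qquad\text{for all }k\ge0.$$

*Moreover, the sequences $\{\|B_k\|\}$ and $\{\|B_k^{-1}\|\}$ are bounded, and*

$$\sum_{k\ge0}\|B_{k+1}-B_k\|\le\delta\,\|x_0-x^*\|^2/\varepsilon^2. \tag{4}$$

**Proof.** Translate so that $x^*=0$. Put $\delta=r/(5\|J^{-1}\|)$, and use (P1) to choose $\varepsilon>0$ so small that

$$\|F(x)-Jx\|\le\delta\|x\|\ \text{ for }\|x\|\le\varepsilon,\qquad 12MM_\omega^2\,\varepsilon^2\le\tau(1-r^2). \tag{5}$$

We prove by induction that $\|B_k-J\|\le2\delta$. This holds for $k=0$. Suppose that it holds for all $k\le m$.

For these $k$ and every vector $v$, we have $\|B_kv\|\ge(5\delta/r-2\delta)\|v\|\ge(3\delta/r)\|v\|$. So $B_k$ is invertible, with $\|B_k^{-1}\|\le r/(3\delta)$. By (5), the remainder $R_k(x)=F(x)-B_kx$ satisfies

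$$\|R_k(x)\|\le3\delta\|x\|\qquad\text{for }\|x\|\le\varepsilon. \tag{6}$$

*The steps.* Equation (2) says that $x_{k+1}=-B_k^{-1}R_k(x_k)$. Applying (6) for $k=0,\dots,m$ in turn gives

$$\|x_{k+1}\|\le r\|x_k\|\le\varepsilon. \tag{7}$$

*The corrections.* For $i\le k\le m$, we have $y_i-B_ks_i=R_k(x_{k+1})-R_k(x_i)$ and $\|x_{k+1}\|\le\|x_i\|$. Hence (6) and (A3) give

$$\|y_i-B_ks_i\|\le6\delta\|x_i\|,\qquad\|H_k^{-1}s_i\|\le2\|x_i\|/\tau.$$

By (A4), the term of index $i$ in (3) therefore has norm at most $12\delta M_\omega^2\|x_i\|^2/\tau$. By (A5), each index occurs in at most $M$ updates. Using (7) and then (5), we obtain

$$\sum_{k=0}^m\|B_{k+1}-B_k\|\le\frac{12\delta MM_\omega^2}{\tau}\sum_{i=0}^m r^{2i}\|x_0\|^2\le\delta\,\frac{\|x_0\|^2}{\varepsilon^2}\le\delta. \tag{8}$$

Thus $\|B_{m+1}-J\|\le\|B_0-J\|+\delta\le2\delta$, which completes the induction.

Consequently (7), (8) and the bounds $\|B_k\|\le\|J\|+2\delta$ and $\|B_k^{-1}\|\le r/(3\delta)$ hold at every iteration. □

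## 4 Examples

The following examples show the limits of the theorem. They play no part in its proof.

### 4.1 Rate of convergence

BCT conjecture that their method converges superlinearly. Under (A1)–(A5) this is false in general, because (4) leaves $B_k$ too little room to correct an error in $B_0$.

**Proposition 2** *Let $n=1$ and $F(x)=x$. Assume (A1)–(A5), and let $\varepsilon,\delta$ be as in Theorem 1. If $B_0=1+\delta$ and $0<|x_0|\le\varepsilon/2$, then $x_k\to0$, but not superlinearly.*

**Proof.** Convergence follows from Theorem 1. By (4), $B_k\ge1+3\delta/4$ for all $k$. Hence $x_{k+1}/x_k=1-1/B_k\ge3\delta/(4+3\delta)>0$. □

### 4.2 Populations that keep old iterates

Suppose now that the first two iterates are never discarded, so that (A5) fails although the population has bounded size.

**Proposition 3** *Let $F(u,v)=(u,\,v-u^2)$, so that $x^*=0$ and $J=I$. Take unit weights, $\mathcal P_0=\{0\}$, and $\mathcal P_k=\{0,1,k\}$ for $k\ge1$. Choose $\Gamma$ by any rule that satisfies (A3) and keeps $\Gamma$ bounded when $S$ is bounded. Then there are starting pairs $(x_0,B_0)$ arbitrarily close to $(x^*,J)$ for which (2)–(3) does not generate infinite sequences with $x_k\to x^*$ and with $B_k$ and $B_k^{-1}$ bounded.*

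This function meets all the assumptions that BCT place on the problem. The proof is in Section 6.2.

## 5 Conclusion and perspectives

With bounded weights, a fixed eigenvalue threshold and bounded reuse of iterates, the multi-iterate method is locally a small perturbation of the chord method. This accounts for its q-linear convergence, and also explains why the rate need not be better.

Two variants lie outside both Theorem 1 and the analysis of BCT. One uses the unbounded weights $\omega_i=\|s_i\|^{-2}$ of their experiments. The other uses a threshold proportional to the size of $S\Omega^2S^T$, as modified Cholesky codes commonly do. In both, the corrections need not be of second order, and we make no claim about their convergence or their rate.

## 6 Appendix

### 6.1 A threshold on the pivots

Suppose that, instead of (A3), $\Gamma\Gamma^T$ is diagonal and all pivots in an $LDL^T$ factorization of $H_k$, possibly after a symmetric permutation, are at least $\tau$. We show that the proof of Theorem 1 applies with $\tau/2$ in place of $\tau$.

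Each diagonal entry of $H_k$ is at least the corresponding pivot. Hence each diagonal entry of $\Gamma\Gamma^T$ is at least $\tau-\operatorname{tr}(S\Omega^2S^T)$. The proof invokes (A3) only after (7) has been established. At that point, (5) with $\tau/2$ gives

$$\operatorname{tr}(S\Omega^2S^T)=\sum_{i\in\mathcal P_k}\omega_i^2\|s_i\|^2\le\frac{4M_\omega^2\varepsilon^2}{1-r^2}\le\frac\tau6.$$

So the eigenvalues of $\Gamma\Gamma^T$, and therefore those of $H_k$, exceed $\tau/2$, as required.

### 6.2 Proof of Proposition 3

For $0<t<1$, take

$$x_0=\begin{pmatrix}t\\t^2\end{pmatrix},\qquad B_0=\begin{pmatrix}1-t&0\\t-t^3&1\end{pmatrix}^{-1}.$$

Then $(x_0,B_0)\to(0,I)$ as $t\to0$, and (2) gives $x_1=(t^2,t^4)^T$. Define

$$X=(x_0\ \ x_1)=\begin{pmatrix}t&t^2\\t^2&t^4\end{pmatrix},\qquad Z=(F(x_0)\ \ F(x_1))=\begin{pmatrix}t&t^2\\0&0\end{pmatrix}.$$

The matrix $X$ is nonsingular and $Z$ is singular.

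Fix $t$, and suppose that $x_k\to0$ with $B_k$ and $B_k^{-1}$ bounded. As $k\to\infty$, the pair $(s_i,y_i)$ tends to $(-x_i,-F(x_i))$ for $i=0,1$, while $(s_k,y_k)$ tends to zero. Put $W_k=Z-B_kX$. Since $B_k$ and $H_k^{-1}$ are bounded, (3) gives $B_{k+1}=B_k+W_kX^TH_k^{-1}+o(1)$. Therefore

$$W_{k+1}=W_k\,(I-X^TH_k^{-1}X)+o(1).$$

Now $SS^T$ tends to the positive definite matrix $XX^T$, and $\Gamma$ is bounded. So there is $C\ge2$ such that, for large $k$,

$$\tfrac23XX^T\preceq H_k\preceq C\,XX^T$$

in the semidefinite order. The symmetric matrix $X^TH_k^{-1}X$ then has its eigenvalues in $[1/C,\,3/2]$, so that

$$\|W_{k+1}\|\le(1-1/C)\|W_k\|+o(1).$$

Hence $W_k\to0$, and $B_k$ tends to the singular matrix $ZX^{-1}$. This contradicts the boundedness of $B_k^{-1}$. □
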